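# Multi-Stage Speculative Sampling: Optimal Pairwise Selection and the $1-e^{-2}$ Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

To apply their two-draft speculative sampling scheme to many drafts, Khisti et al. merge the drafts two at a time and verify the last surviving token. We determine how much acceptance probability this architecture must give up. It gives up nothing if all stages are designed together. It also gives up nothing for identical drafts, even when each stage is designed from its own inputs alone. For independent drafts with different distributions, stage-by-stage design can guarantee exactly a fraction $1-e^{-2}\approx0.865$ of the optimal acceptance probability. We find the whole worst-case trade-off curve and attain it with a pairwise rule that is commutative and associative on distributions. The converse holds for every one-pass scheme that retains a single token, and a scheme with near-linear cost per draft meets it. If $m$ tokens may be retained, the unavoidable loss falls to $\Theta(1/(m+2)!)$.

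## 1 Introduction

Speculative sampling (Chen et al., 2023; Leviathan et al., 2023) speeds up a large language model by letting a cheaper model propose tokens. A randomized test accepts or replaces each proposal so that the output follows the large model exactly. When several proposals are available for one position, the best test solves an optimal transport problem (Sun et al., 2023).

Khisti et al. (2025) showed that an optimal test can first select one proposal and then apply single-draft speculative sampling to it. They developed the selection step for two drafts. For more drafts, their Remark 3 suggests a multi-stage procedure: select between the first two tokens, select between the winner and the third, and so on. Each stage is computed from the target distribution and its two input distributions. The procedure was evaluated experimentally and has no known guarantee.

An eliminated token cannot be recovered, and its value depends on what the remaining drafts will supply. This raises the question that we study: *what does it cost to handle the drafts two at a time?*

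### 1.1 Main Contributions

- We show that pairwise comparison itself costs nothing. One matrix of pairwise weights, used at every stage, is optimal even for dependent drafts (Theorem 1).
- For identical drafts, we show that the multi-stage procedure is exactly optimal if each stage uses a particular solution of its two-draft linear program. Other optimal solutions can lose (Theorem 2 and Example 1).
- Our main result concerns independent non-identical drafts. We determine the best guarantee of stage-by-stage design as a function of the optimal acceptance probability. The worst-case ratio is $1-e^{-2}$ (Theorems 3 and 4).
- We attain this guarantee with $O(n\log n)$ operations per draft on a vocabulary of size $n$. We also determine, up to an absolute constant factor, the loss when $m$ tokens are retained (Theorems 5 and 6).

## 2 Background and Related Work

Sun et al. (2023) gave a sequential rule that achieves a fraction $1-1/e$ of the optimum for identical drafts. SpecInfer (Miao et al., 2024) also handles non-identical drafts, but it can fall to $3/4$ of the optimum (Example 2). Hu et al. (2025) expressed the optimum as a minimum over subsets. Thomas and Pal (2026) approach it to any accuracy for identical drafts, using a softmax rule that examines all drafts together. Chen et al. (2026) found the best rule that accepts or discards identical drafts irrevocably, one by one, and showed that it can be strictly suboptimal. By Theorem 2, keeping one replaceable token removes that gap. To our knowledge, the limits of stage-by-stage selection for non-identical drafts have not been studied.

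Selecting from a random set with a prescribed output distribution is a classical problem (Artstein, 1983). For auctions with independent bidders, Alaei et al. (2012) implement every feasible allocation by sequential token passing, and Dughmi et al. (2018) use independent random scores. Both constructions need all distributions in advance. Theorem 1 is a variant of these results that allows dependence and any order of comparisons. See also Aldous and Kolesnik (2018) on realizing tournament scores with one parameter per player. The rule in Theorem 2 is the lexicographically optimal base of Fujishige (1980).

Exponential races have been used to couple drafts and targets through shared randomness (Daliri et al., 2025; Rowan et al., 2025; Liu et al., 2026). Our drafts are ordinary independent samples, and we use a race to parametrize distributions. Our converse adapts the triangular instance of online matching (Karp et al., 1990). The number $1-e^{-2}$ also occurs as an upper bound in a different model, online stochastic matching (Manshadi et al., 2012).

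## 3 Multi-Stage Draft Selection: Theoretical Analysis

Let $q$ be the target distribution. We merge all tokens of target probability zero into one symbol $\bot$, which changes no acceptance probability. The vocabulary is then $\Omega=\Omega_+\cup\{\bot\}$, with $q>0$ on $\Omega_+$ and $n=|\Omega|$. The drafts $X_k\sim p_k$, $1\le k\le K$, are independent unless stated otherwise. We write $\mathcal S=\{X_1,\dots,X_K\}$.

Let $P^\star$ be the maximum of $\Pr(Z\in\mathcal S)$ over all rules whose output $Z$ has distribution $q$. We assume $P^\star>0$. We use two known facts, both valid for any joint distribution of the drafts. The first, due to Hu et al. (2025), is

$$P^\star=\min_{A\subseteq\Omega_+}\big\{1-q(A)+\Pr(\mathcal S\cap A\ne\emptyset)\big\}.\tag{1}$$

The second is the canonical decomposition (Khisti et al., 2025, Theorem 1 and Remark 1). If a token selected from $\mathcal S$ has distribution $r$, speculative sampling accepts it with probability

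$$P(\mathrm{acc})=\sum_y\min(q(y),r(y)),\tag{2}$$

and the maximum of (2) over all selections is $P^\star$.

**Definition 1 (Multi-Stage Scheme).** A *bracket* is a binary tree with the drafts at its leaves. Each internal node is a *match*: it receives two tokens and passes on one of them, using fresh randomness. Speculative sampling is applied to the winner at the root, with acceptance probability (2). A scheme is *local* if the rule at each match depends only on $q$ and the distributions $p_k$ below that match.

The procedure of Khisti et al. is local. Their example uses the *sequential* bracket, in which the current winner meets $X_2,X_3,\dots$ in turn.

**Problem 1.** How close to $P^\star$ can a multi-stage scheme come, with and without locality?

We begin without locality.

**Theorem 1.** *Let the drafts have any joint distribution, and fix a bracket. Suppose that a distribution $r$ satisfies*

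$$r(B)\ge\Pr(\mathcal S\subseteq B)\qquad\text{for all }B\subseteq\Omega.\tag{3}$$

*Then there are weights $w_{i,j}=1-w_{j,i}$ such that, if token $i$ beats token $j$ with probability $w_{i,j}$ in every match, the winner has distribution $r$. In particular, every bracket can attain $P^\star$.*

The proof is in Appendix A. The last claim follows because every selection from $\mathcal S$ satisfies (3). Taking $K=2$, we see that a match with independent inputs of distributions $r$ and $r'$ can produce exactly the distributions in

$$\mathcal C(r,r')=\{u:\ u(B)\ge r(B)\,r'(B)\text{ for all }B\subseteq\Omega\}.$$

To specify a local scheme it therefore suffices to pick a point of $\mathcal C(r,r')$ for each pair $r,r'$. Weights realizing that point can be found by a linear program with $O(n^2)$ variables.

For identical drafts we use the *balanced rule*. Among all $u\in\mathcal C(r,r')$ with $u(\bot)=r(\bot)r'(\bot)$, it picks the minimizer of $\sum_{y\in\Omega_+}u(y)^2/q(y)$.

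**Theorem 2.** *The balanced rule maximizes (2) over $\mathcal C(r,r')$. If $p_1=\dots=p_K$, using it at every match of any bracket gives $P(\mathrm{acc})=P^\star$.*

The proof is in Appendix B. The rule does not depend on $K$, so on the sequential bracket it is optimal wherever one stops. Maximizing (2) at each match is not sufficient for this.

**Example 1.** On $\{1,2,\bot\}$, take $q=(0.64,0.36,0)$ and three drafts from $p=(0.1,0.2,0.7)$. Then (1) gives $P^\star=0.631$. In the first match, the priority order $2,1,\bot$ yields $(0.15,0.36,0.49)$, which is optimal for two drafts. After this choice, (1) with $A=\{1\}$ bounds the final acceptance probability by $0.36+1-0.85\cdot0.9=0.595$.

For non-identical drafts, no local choice avoids a loss.

**Example 2.** Take $q=(\frac12,\frac12,0)$, $p_1=(\frac12,0,\frac12)$ and $p_2=(0,\frac12,\frac12)$. The winner of the first match is $\bot$ with probability at least $1/4$, so one of the tokens $1,2$ wins with probability at most $3/8$. Let $X_3$ always equal the other token. Then $P^\star=1$, but $P(\mathrm{acc})\le7/8$.

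For comparison, give SpecInfer the constant draft $2$ followed by a draft from $p_1$. It accepts with probability $3/4$, although $P^\star=1$.

We now construct the local rule with the best worst-case behavior.

**Definition 2 (Race Rule).** Give each $y\in\Omega_+$ an independent exponential clock $E_y$ of rate $q(y)$ and a *deadline* $t_y\in[0,\infty]$. Among the tokens with $E_y<t_y$, the one with the earliest clock wins. If there is none, $\bot$ wins. Let $R(t)$ be the distribution of the winner. The race rule maps input distributions $r,r'$ to

$$r\oplus r'=R\big(R^{-1}(r)+R^{-1}(r')\big).$$

Appendix D shows that $R$ is a bijection onto the distributions on $\Omega$, with inverse

$$t_y=\int_0^{r(y)/q(y)}\frac{d\ell}{\psi_r(\ell)},\qquad \psi_r(\ell)=1-\sum_{z\in\Omega_+}\min\big(r(z),\ell q(z)\big).\tag{4}$$

The operation $\oplus$ is thus commutative and associative. It is less evident that a match, which sees only two tokens, can produce it.

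To state the guarantee, define for $a\in[0,1]$ and $s\ge0$

$$J_a(s)=\max_{0\le x\le a}(1-a+x)e^{-sx}=\begin{cases}e^{-as},&s\le1,\\ e^{(1-a)s-1}/s,&1\le s\le 1/(1-a),\\ 1-a,&s\ge1/(1-a).\end{cases}\tag{5}$$

Let $\Gamma_m$ be a sum of $m$ independent exponential variables of mean one, and set

$$\Phi_m(\alpha)=\inf_{0<b\le\alpha}\big\{1+b-\mathbb E\,J_{\alpha-b}(\Gamma_m/b)\big\},\qquad 0<\alpha\le1.\tag{6}$$

Taking $b=\alpha$ shows that $\Phi_m(\alpha)\le\alpha$. In Appendix C we prove

$$\Phi_1(\alpha)\ge(1-e^{-2})\,\alpha,\qquad \Phi_1(1)=1-e^{-2}.\tag{7}$$

**Theorem 3 (Achievability).** *For all $r,r'$ we have $r\oplus r'\in\mathcal C(r,r')$, so the race rule defines a local scheme. On every bracket its winner has distribution $p_1\oplus\dots\oplus p_K$, and*

$$P(\mathrm{acc})\ge\Phi_1(P^\star)\ge(1-e^{-2})P^\star.$$

The proof is in Appendix D. The matching converse holds for a larger class of schemes.

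**Definition 3 (One-Pass Scheme).** A one-pass scheme with $m$ *slots* knows $q$ and $K$ and reads the pairs $(X_k,p_k)$ in order. After step $k$ it holds a set $H_k\subseteq H_{k-1}\cup\{X_k\}$ of at most $m$ tokens, where $H_0=\emptyset$. Its randomness, computation and other memory are unrestricted. It finally outputs $Z\sim q$, and $P(\mathrm{acc})=\Pr(Z\in H_K)$.

**Theorem 4 (Converse).** *Fix $0<\alpha\le1$, $m\ge1$ and $\varepsilon>0$.*

*(a) Every one-pass scheme with $m$ slots has $P(\mathrm{acc})\le\Phi_m(\alpha)+\varepsilon$ on some instance with $P^\star=\alpha$.*

*(b) On every bracket with sufficiently many leaves, every local scheme has $P(\mathrm{acc})\le\Phi_1(\alpha)+\varepsilon$ on some instance with $P^\star=\alpha$.*

The proof is in Appendix E. Theorems 3 and 4 show that $\Phi_1$ is the exact worst-case curve of local selection, whatever the shape of the bracket. The hard instances have many drafts, but the bound $7/8$ in Example 2 shows that most of the loss can already occur with three.

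**Remark 1.** After a rejection, the replacement token may happen to equal an eliminated draft. Formula (2) does not count this as an acceptance. Counting it leaves Theorems 3 and 4(b) true; see Appendix E.

## 4 Faster One-Pass Selection

**One slot.** On the sequential bracket the linear programs can be avoided. The *stacked race* stores deadlines $t$, initially zero, and one token with a score, initially $(\bot,\infty)$. It processes a draft $(X,p)$ as follows.

1. For $y\in\Omega_+$, compute functions $g_y$ with $g_y(0)=0$ and
$$g_y'(s)=q(y)\,W(s)\,\mathbf 1\{s\ge t_y,\ g_y(s)<p(y)\},\qquad W=1-\sum_yg_y.$$
Let $t_y'=\inf\{s\ge t_y:g_y(s)=p(y)\}$, with $\inf\emptyset=\infty$.
2. Draw $U$ uniformly from $(0,1)$. Give $X$ the score $T=\inf\{s:g_X(s)\ge Up(X)\}$, or $T=\infty$ if $X=\bot$.
3. Replace the stored token and score by $(X,T)$ if $T$ is smaller than the stored score. Set $t\leftarrow t'$.

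**Theorem 5.** *The stacked race uses $O(n)$ memory and $O(n\log n)$ operations per draft, counting $\exp$ and $\log$ as single operations. The stored token has distribution $R(t)$. Applying speculative sampling to it gives $P(\mathrm{acc})\ge\Phi_1(P^\star)$.*

The proof is in Appendix F.

**Several slots.** For $m\ge2$ we use a cumulative version of the likelihood ratio. With independent uniform variables $U_k$, give draft $k$ the score

$$T_k=\frac{\sum_{j<k}p_j(X_k)+U_k\,p_k(X_k)}{q(X_k)},\tag{8}$$

or $T_k=\infty$ if $X_k=\bot$. Keep the $m$ drafts of lowest score. At the end, apply the optimal rule for the joint distribution of the kept tokens. This is a transport problem whose size does not depend on $K$.

Let $\Delta_m$ be the infimum of all $\Delta$ for which some one-pass scheme with $m$ slots guarantees $P(\mathrm{acc})\ge(1-\Delta)P^\star$ on every instance. Theorems 4 and 5 give $\Delta_1=e^{-2}$.

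**Theorem 6.** *Let $m\ge2$, and let $\xi$ be Poisson with mean one. Then*

$$\frac{e^{-2}}{(m+2)!}\ \le\ m^{-m/(m-1)}\,\mathbb E(\xi-m)^+\ \le\ \Delta_m\ \le\ \frac2{(m+2)!}.$$

*The scores (8) achieve the upper bound.*

The proof is in Appendix G. No fixed number of slots is lossless, but a few go a long way. For any number of drafts, two slots guarantee $11/12$ of the optimum and three guarantee $59/60$.

## 5 Conclusion

Handling drafts two at a time costs nothing when the stages are designed together or the drafts are identical. For independent non-identical drafts and local stages, the worst-case cost is exactly a fraction $e^{-2}$ of the optimal acceptance probability. Retaining more tokens reduces this cost factorially.

Our results concern token-level acceptance, and we have not measured decoding speed. We leave open the exact value of $\Delta_m$ for $m\ge2$, and whether one local rule can have the guarantees of both Theorems 2 and 3.

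## A Proof of Theorem 1

For $\theta\in[0,n]^\Omega$, let $w_{i,j}$ be $(1+\theta_i-\theta_j)/2$ clipped to $[0,1]$. Let $F_\theta$ be the resulting distribution of the winner, which is continuous in $\theta$. By Brouwer's theorem, the map $\theta\mapsto\theta+r-F_\theta$, clipped coordinatewise to $[0,n]$, has a fixed point. At that point, $F_\theta(i)<r(i)$ forces $\theta_i=n$, and $F_\theta(i)>r(i)$ forces $\theta_i=0$.

Suppose $F_\theta\ne r$. Then both $0$ and $n$ occur among the $n$ coordinates of $\theta$, so the sorted coordinates have a gap larger than one. Let $B$ be the set of tokens below this gap. They lose every match against tokens outside $B$. Hence

$$F_\theta(B)=\Pr(\mathcal S\subseteq B)\le r(B).$$

But $B$ contains every token with $F_\theta(i)>r(i)$ and none with $F_\theta(i)<r(i)$. Thus $F_\theta(B)>r(B)$, a contradiction. ∎

## B Proof of Theorem 2

Let $u$ be the output of the balanced rule. We first show that, for every $\lambda\ge0$,

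$$\max_B\{u(B)-\lambda q(B)\}=\max_B\{r(B)r'(B)-\lambda q(B)\}.\tag{9}$$

The inequality "$\ge$" holds for every member of $\mathcal C(r,r')$. The left side is attained at $B_\lambda=\{\bot\}\cup\{y:u(y)>\lambda q(y)\}$.

Suppose $u(B_\lambda)>r(B_\lambda)r'(B_\lambda)$. Then, in a match realizing $u$, some $j\in B_\lambda$ meets and beats some $i\notin B_\lambda$ with positive probability. We have $j\ne\bot$, because $u(\bot)=r(\bot)r'(\bot)$. Since $u(j)/q(j)>\lambda\ge u(i)/q(i)$, shifting a little of this probability to $i$ decreases $\sum u(y)^2/q(y)$. This contradiction proves (9).

We have $\sum_y\min(q(y),u(y))=1-\max_B\{u(B)-q(B)\}$. So (9) with $\lambda=1$ gives the first claim.

Now let all drafts have distribution $p$, and fix $\delta>1-P^\star$. By (1), $p(B)^K\le q(B)+\delta$ for all $B$. We show by induction that the distribution $u$ at a node with $k$ leaves below it satisfies

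$$u(B)\le(q(B)+\delta)^{k/K}\qquad\text{for all }B.$$

This holds at the leaves. At a match, the bounds for the two children multiply to give $r(B)r'(B)\le(q(B)+\delta)^{k/K}$. Let $x\mapsto\lambda x+c$ be any tangent of the concave increasing function $(x+\delta)^{k/K}$ on $[0,1]$. Then $r(B)r'(B)\le\lambda q(B)+c$ for all $B$, and (9) gives $u(B)\le\lambda q(B)+c$ for all $B$. Taking the infimum over tangents completes the induction.

At the root, $u(B)-q(B)\le\delta$ for all $B$. Letting $\delta\downarrow1-P^\star$ finishes the proof. ∎

## C Properties of $J_a$ and $\Phi_m$

**Lemma 1.** *Let $\alpha=P^\star$ and $A\subseteq\Omega_+$, and suppose that $b=1-q(A)\le\alpha$. For all $A'\subseteq A$ and $s\ge0$,*

$$\Pr(\mathcal S\cap A'=\emptyset)\,e^{-s\,q(A\setminus A')}\le J_{\alpha-b}(s).$$

*Proof.* Put $a=\alpha-b$ and $x=q(A\setminus A')$. By (1), the probability is at most $\min(1,1-a+x)$. If $x\le a$, the claim follows from (5). If $x>a$, the left side is at most $e^{-sa}\le J_a(s)$. ∎

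**Lemma 2.** *Let $c_m=\mathbb E(\xi-m)^+$, where $\xi$ is Poisson with mean one. For $0<\beta\le1$,*

$$\lambda_m(\beta):=\mathbb E\,J_{1-\beta}(\Gamma_m/\beta)-\beta=c_m\,\beta\int_\beta^1v^{m-2}\,dv.$$

*Proof.* Let $\gamma=\Pr(\Gamma_m\le1)=\Pr(\xi\ge m)$. Integrate $J_{1-\beta}(v/\beta)$ against the density $v^{m-1}e^{-v}/(m-1)!$. The three ranges in (5) contribute, in order,

$$\beta^m\gamma,\qquad\frac{\beta}{e\,(m-1)!}\int_\beta^1v^{m-2}\,dv,\qquad\beta(1-\gamma).$$

Now use $\beta-\beta^m=(m-1)\beta\int_\beta^1v^{m-2}dv$ and $c_m=\Pr(\xi=m-1)-(m-1)\gamma$. ∎

By (6), $1-\Phi_m(1)=\max_\beta\lambda_m(\beta)$. For $m=1$ we have $\lambda_1(\beta)=e^{-1}\beta\ln(1/\beta)$, whose maximum is $e^{-2}$. For $m\ge2$ the maximum is at $\beta=m^{-1/(m-1)}$, and

$$1-\Phi_m(1)=m^{-m/(m-1)}c_m.\tag{10}$$

It remains to prove the inequality in (7). Fix $0<b\le\alpha$, and put $a=\alpha-b$, $\beta=1-a$ and $\eta=b/\beta\le1$. Let $\sigma\in[0,\infty]$ be independent of $\Gamma_1,\Gamma_2$, with $\Pr(\sigma>s)=J_a(s)$. Then $\Pr(\sigma=\infty)=\beta$, so

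$$1+b-\mathbb EJ_a(\Gamma_1/b)=\alpha-\Pr(\Gamma_1<b\sigma<\infty),\qquad\lambda_m(\beta)=\Pr(\Gamma_m<\beta\sigma<\infty).$$

The inequality $e^{-\eta v}\ge e^{-v}(1+(1-\eta)v)$ can be rewritten as

$$\Pr(\Gamma_1<\eta v)\le\eta\Pr(\Gamma_1<v)+(1-\eta)\Pr(\Gamma_2<v).$$

Also $\lambda_2(\beta)=(3/e-1)\beta a\le e^{-2}a$. Taking $v=\beta\sigma$ therefore gives

$$\Pr(\Gamma_1<b\sigma<\infty)\le\eta\lambda_1(\beta)+(1-\eta)\lambda_2(\beta)\le e^{-2}\big(\eta+(1-\eta)a\big)=e^{-2}\alpha.$$

This proves (7). ∎

## D Proof of Theorem 3

For $A\subseteq\Omega_+$, define

$$\sigma_A^t=\min\{E_y:y\in A,\ E_y<t_y\},\qquad M_A^t(s)=\sum_{y\in A}q(y)\min(s,t_y),$$

with $\min\emptyset=\infty$. Then $\Pr(\sigma_A^t>s)=e^{-M_A^t(s)}$. The variables belonging to disjoint sets are independent.

**Lemma 3.** *The map $R$ is a bijection from $[0,\infty]^{\Omega_+}$ onto the distributions on $\Omega$, with inverse (4).*

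*Proof.* Given $t$, put $r=R(t)$, $M=M^t_{\Omega_+}$ and $L(s)=\int_0^se^{-M}$. Token $y$ wins by time $s$ with probability $q(y)L(\min(s,t_y))$. In particular $r(y)=q(y)L(t_y)$. Summing over $y$ gives

$$L'(s)=e^{-M(s)}=\psi_r(L(s)).$$

Since $L'>0$, the substitution $\ell=L(s)$ yields (4). Thus $R$ is injective.

Conversely, given $r$, let $L$ solve $L'=\psi_r(L)$ with $L(0)=0$. The function $\psi_r$ is Lipschitz and nonnegative, equals one at zero, and is positive below $\ell^\star=\max_{y\in\Omega_+}r(y)/q(y)$. Hence $L$ is strictly increasing and $L(\infty)\ge\ell^\star$. Define $t_y\in[0,\infty]$ by $L(t_y)=r(y)/q(y)$. For almost every $s$,

$$\frac d{ds}\psi_r(L(s))=-q(\{y:t_y>s\})\,\psi_r(L(s)).$$

It follows that $L'=\exp(-M^t_{\Omega_+})$. So $R(t)(y)=q(y)L(t_y)=r(y)$ for all $y\in\Omega_+$. ∎

**Lemma 4.** *For all $t,t'$ and $D\subseteq\Omega$, we have $R(t+t')(D)\ge R(t)(D)\,R(t')(D)$.*

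*Proof.* Let $A=\Omega_+\setminus D$ and $B=\Omega_+\cap D$. Define

$$f_t(s)=e^{-M_A^t(s)}\quad(s<\infty),\qquad f_t(\infty)=e^{-M_A^t(\infty)}\,\mathbf 1\{\bot\in D\}.$$

Conditioning on the clocks in $B$ gives $R(t)(D)=\mathbb Ef_t(\sigma_B^t)$. The function $f_t$ is nonnegative and nonincreasing on $[0,\infty]$. Moreover $f_{t+t'}\ge f_tf_{t'}$, because $\min(s,\cdot)$ is subadditive. With $\sigma=\sigma_B^{t+t'}$,

$$R(t+t')(D)\ge\mathbb E[f_t(\sigma)f_{t'}(\sigma)]\ge\mathbb Ef_t(\sigma)\,\mathbb Ef_{t'}(\sigma)\ge R(t)(D)\,R(t')(D).$$

The second step is Chebyshev's inequality for two nonincreasing functions of one random variable. The third uses $\sigma\le\sigma_B^t$ and $\sigma\le\sigma_B^{t'}$. ∎

**Lemma 5.** *Suppose that*

$$\exp\Big(-\sum_{y\in A}q(y)t_y\Big)\le\Pr(\mathcal S\cap A=\emptyset)\qquad\text{for all }A\subseteq\Omega_+.\tag{11}$$

*Then $r=R(t)$ satisfies $\sum_y\min(q(y),r(y))\ge\Phi_1(P^\star)$.*

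*Proof.* Put $\alpha=P^\star$, $A=\{y:r(y)<q(y)\}$, $B=\Omega_+\setminus A$ and $b=q(B)$. The sum equals $b+r(A)$. If $b\ge\alpha$, we are done. If $b=0$, then $A=\Omega_+$, and (11) and (1) give $r(A)\ge\Pr(\mathcal S\cap A\neq\emptyset)\ge\alpha$.

Let $0<b<\alpha$. The winner lies in $A$ whenever $\sigma_A^t<\min_{y\in B}E_y$. This minimum is independent of $\sigma_A^t$ and is distributed as $\Gamma_1/b$. Hence

$$r(A)\ge1-\mathbb E\,e^{-M_A^t(\Gamma_1/b)}.$$

For fixed $s$, apply (11) and Lemma 1 to $A'=\{y\in A:t_y\le s\}$:

$$e^{-M_A^t(s)}\le\Pr(\mathcal S\cap A'=\emptyset)\,e^{-s\,q(A\setminus A')}\le J_{\alpha-b}(s).$$

The claim now follows from (6). ∎

We can now prove the theorem. Lemmas 3 and 4 give $r\oplus r'\in\mathcal C(r,r')$. The two inputs of a match are independent, so the final winner has distribution $R(t)$, where $t=\sum_kt^{(k)}$ and $t^{(k)}=R^{-1}(p_k)$.

A token of $A$ can win a race only if some clock in $A$ meets its deadline. Therefore

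$$1-p_k(A)\ge\exp\Big(-\sum_{y\in A}q(y)t_y^{(k)}\Big).$$

Multiplying over $k$ gives (11). Lemma 5 and (7) complete the proof. ∎

## E Proof of Theorem 4

Fix $0<b<\alpha$ and put $a=\alpha-b$. For part (a) it suffices to force

$$P(\mathrm{acc})\le1+b-\mathbb EJ_a(\Gamma_m/b)+o(1),$$

since the term $b=\alpha$ in (6) is the trivial bound $\alpha$. All limits are as $N\to\infty$, and the error terms do not depend on the scheme.

**The instances.** Take tokens $1,\dots,N$, each of target probability $\kappa=\alpha/N$. If $\alpha<1$, add a token of target probability $1-\alpha$ that is never drafted. Put

$$h=\lfloor a/\kappa\rfloor,\qquad b_N=(N-h)\kappa,\qquad\tau_0=0,\qquad\tau_j=\frac1\kappa\int_{(j-1)\kappa}^{j\kappa}\frac{dx}{1-x}\quad(1\le j\le h).$$

The $\tau_j$ increase with $j$, and $b_N\to b$.

Each permutation $\pi$ of $\{1,\dots,N\}$ defines an instance. In phase $j=1,\dots,h$, the *active* tokens are the $n_j=N-j+1$ tokens other than $\pi(1),\dots,\pi(j-1)$. The phase has one draft for each active token, in increasing order of label. This draft equals its token with probability $1-e^{-\kappa(\tau_j-\tau_{j-1})}$, and equals $\bot$ otherwise.

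Let $A=\{\pi(1),\dots,\pi(h)\}$. A last phase has one constant draft for each token of $\{1,\dots,N\}\setminus A$. The number $K$ of drafts does not depend on $\pi$.

**The optimum is $\alpha$.** Let $A'\subseteq\{1,\dots,N\}$ have $i$ elements. If $A'\not\subseteq A$, the drafts meet $A'$ with certainty. Otherwise, note that the tokens $\pi(j)$ appear independently, with probabilities $1-e^{-\kappa\tau_j}$. Hence

$$\Pr(\mathcal S\cap A'\ne\emptyset)\ge1-e^{-\kappa(\tau_1+\dots+\tau_i)}=i\kappa=q(A').$$

By (1), $P^\star\ge\alpha$. Equality holds because the tokens that can be drafted have total target probability $\alpha$.

**Bounding the scheme.** For every $\pi$, the requirement $Z\sim q$ gives

$$P(\mathrm{acc})\le b_N+1-\Pr(H_K\cap A=\emptyset).\tag{12}$$

Choose $\pi$ uniformly at random. For $j\le h$ and $i\le n_j$, take a Poisson process of rate $\kappa$ on $(\tau_{j-1},\tau_j]$. These processes are independent of each other and of $\pi$. Let the $i$-th draft of phase $j$ differ from $\bot$ exactly when its process has a point. Let $d_j$ be the smaller of $m$ and the total number of points up to time $\tau_j$.

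At the end of phase $j$ the scheme holds at most $d_j$ active tokens. Condition on all the processes, the scheme's randomness and $\pi(1),\dots,\pi(j-1)$. The held set is then determined, while $\pi(j)$ is uniform among the $n_j$ active tokens. So $\pi(j)$ is not held with probability at least $1-d_j/n_j$, and it is never drafted again. For large $N$ it follows that

$$\Pr(H_K\cap A=\emptyset)\ge\mathbb E\prod_{j\le h}\Big(1-\frac{d_j}{n_j}\Big)\ge\mathbb E\prod_{j\le h}\Big(1-\frac1{n_j}\Big)^{d_j}-\frac{m^2}{2(N-h)}.\tag{13}$$

The second step holds because corresponding factors lie in $[0,1]$ and differ by at most $m^2/(2n_j^2)$.

To evaluate the last expectation, color each point of phase $j$ independently. It is blue with probability

$$\frac{N-h}{n_j}=\prod_{i=j}^h\Big(1-\frac1{n_i}\Big),$$

and red otherwise. The last product in (13) is the conditional probability that the first $m$ points are all blue, or that all points are blue if there are fewer than $m$.

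The two colors form independent Poisson processes. The blue one has constant rate $b_N$, and we continue it beyond $\tau_h$. The red one has $M_N(s)=\kappa\sum_{j\le h}\min(s,\tau_j)$ expected points up to time $s$. The event above says that no red point precedes the $m$-th blue point. Its probability is $\mathbb E\,e^{-M_N(\Gamma_m/b_N)}$.

Since $a<1$, we have uniformly in $s$

$$M_N(s)\to\int_0^a\min\Big(s,\frac1{1-x}\Big)dx=-\ln J_a(s).$$

Thus the right side of (13) tends to $\mathbb EJ_a(\Gamma_m/b)$. Some $\pi$ is at least as bad as the average, and (12) proves part (a).

**Arbitrary brackets.** A bracket with at least $2^K$ leaves has a leaf at depth at least $K$. Put $X_1$ there. Going up from that leaf, put $X_2,\dots,X_K$ in successive sibling subtrees. Make all other leaves equal to $\bot$, which does not change $P^\star$.

By locality, the matches up to the one where $X_k$ joins this path do not depend on $p_{k+1},\dots,p_K$. The token on the path therefore evolves as in a one-pass scheme with one slot, where holding $\bot$ counts as holding nothing. Part (b) follows from part (a). ∎

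**Justification of Remark 1.** Split each token of $\Omega_+$ into $V$ equally likely copies, both in $q$ and in every $p_k$. This leaves $P^\star$ unchanged, since couplings can be projected to the original tokens and lifted to the copies.

A scheme for the split instance induces a one-pass scheme for the original instance, which draws the copy labels itself. So the bound on (2) still applies. The probability that a rejection occurs and the replacement equals some draft is at most $K/V$, which tends to zero as $V\to\infty$.

## F Proof of Theorem 5

Call $y$ *running* on $[t_y,t_y')$. The set of running tokens changes at most $2n$ times. Between changes, $W$ decays exponentially, at a rate equal to the total target probability of the running tokens.

Put $G(s)=\int_0^sW$. Token $y$ stops when $G$ reaches $G(t_y)+p(y)/q(y)$. Sorting the starting times and keeping these thresholds in a heap constructs the solution in $O(n\log n)$ operations. The score $T$ is found in the same sweep. The final distribution $R(t)$ is computed by one more sort, from $R(t)(y)=q(y)L(t_y)$ as in Lemma 3.

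By construction,

$$\Pr(X=y,\ T\le s)=g_y(s)=\int_0^sq(y)\,\mathbf 1\{t_y\le v<t'_y\}\,W(v)\,dv.$$

This is the distribution of the first point of a Poisson process with rate $q(y)$ on $\{y\}\times[t_y,t_y')$, where $T=\infty$ corresponds to having no point. The drafts are independent, and their regions partition $\bigcup_y\{y\}\times[0,t_y)$ for the final deadlines $t$. By superposition, the stored token has distribution $R(t)$.

We now check (11). It is trivial if some final deadline in $A$ is infinite. Otherwise, at each step $g_y$ reaches $p(y)$ for every $y\in A$. So $p(A)$ is the probability that the first point has its token in $A$, which gives

$$1-p(A)\ge\exp\Big(-\sum_{y\in A}q(y)(t_y'-t_y)\Big).$$

Multiplying over the drafts gives (11), and Lemma 5 applies. ∎

The stored score may be redrawn before each match from its conditional distribution given the stored token. The stacked race is then a local scheme in the sense of Definition 1.

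## G Proof of Theorem 6

**Lower bound.** Apply Theorem 4(a) with $\alpha=1$, together with (10). The leftmost inequality follows from $c_m\ge1/(e\,(m+1)!)$ and $m^{1/(m-1)}\le e$.

**Upper bound.** Let $H$ be the final set of kept tokens, and put $\alpha=P^\star$. Fix $A\subseteq\Omega_+$, and let $B=\Omega_+\setminus A$ and $b=q(B)$. By (1), applied to the kept tokens, it suffices to show that

$$b+\Pr(H\cap A\ne\emptyset)\ge\alpha-\frac{2\alpha}{(m+2)!}.\tag{14}$$

This is clear if $b\ge\alpha$. If $b=0$, then $H$ meets $A$ whenever $\mathcal S$ does, and (1) applies. So assume $0<b<\alpha$, and put $\beta=1-\alpha+b\in(0,1)$.

By (8), the joint density of $X_k=y$ and $T_k=s$ equals $q(y)$ when

$$\sum_{j<k}p_j(y)<s\,q(y)<\sum_{j\le k}p_j(y),$$

and is zero otherwise. For fixed $y$, these intervals of $s$ are consecutive and disjoint. Define

$$\mu_k(s)=\Pr(X_k\in A,\ T_k\le s),\qquad\nu_k(s)=\Pr(X_k\in B,\ T_k\le s).$$

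Then $\sum_k\nu_k'(s)\le b$ almost everywhere.

*The lowest score in $A$.* Let $\sigma$ be the lowest score of a draft in $A$, and put $F(s)=\Pr(\sigma>s)=\prod_k(1-\mu_k(s))$. For fixed $s>0$, let $A'=\{y\in A:\sum_kp_k(y)\le s\,q(y)\}$. Then $\mu_k(s)=p_k(A')+z_k$, where $z_k\ge0$ and $\sum_kz_k=s\,q(A\setminus A')$. Using $1-x-z\le(1-x)e^{-z}$ and Lemma 1, we get

$$F(s)\le\Pr(\mathcal S\cap A'=\emptyset)\,e^{-s\,q(A\setminus A')}\le J_{1-\beta}(s)\le\frac{e^{\beta s-1}}s.\tag{15}$$

The last step maximizes over all real $x$ in (5). The function $F$ is continuous, with $F(0)=1$ and $F(1/\beta)\le\beta$. So there is $s^\star\le1/\beta$ with $F(s^\star)=\beta$.

*Eviction.* Suppose $H$ misses $A$ although $\sigma\le s^\star$. Then, almost surely, some set $I$ of $m$ drafts lies in $B$ and has largest score $s<\sigma$. Fix $I$, and condition on its drafts lying in $B$ with largest score $s\le s^\star$. By independence, the conditional probability that $s<\sigma\le s^\star$ is

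$$\prod_{k\notin I}(1-\mu_k(s))-\prod_{k\notin I}(1-\mu_k(s^\star))\le1-\prod_{k\notin I}\frac{1-\mu_k(s^\star)}{1-\mu_k(s)}\le1-\frac{F(s^\star)}{F(s)}.$$

By (15) and $e^{1-v}\ge2-v$, this is at most $1-\beta s\,e^{1-\beta s}\le(1-\beta s)^2$.

The densities of the conditioning events, summed over $I$, satisfy

$$\frac d{ds}\sum_{|I|=m}\prod_{k\in I}\nu_k(s)\le\Big(\sum_k\nu_k'(s)\Big)\frac{\big(\sum_k\nu_k(s)\big)^{m-1}}{(m-1)!}\le\frac{b^ms^{m-1}}{(m-1)!}.$$

A union bound over $I$ now gives

$$\Pr(H\cap A=\emptyset)\le\beta+\int_0^{1/\beta}\frac{b^ms^{m-1}}{(m-1)!}(1-\beta s)^2\,ds=\beta+\Big(\frac b\beta\Big)^m\frac2{(m+2)!}.$$

Finally, $b+1-\beta=\alpha$, and $b\le\alpha$ implies $b/\beta\le\alpha$. This proves (14). ∎
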